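\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{thm-restate}
\usepackage{hyperref}

\newcommand{\NW}{\mathcal{NW}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\PLS}{\ensuremath{\mathsf{PLS}}}
\newcommand{\PSPACE}{\ensuremath{\mathsf{PSPACE}}}
\newcommand{\PNP}{\ensuremath{\mathsf{P}^{\mathsf{NP}}}}
\newcommand{\cut}{\operatorname{cut}}

\begin{document}
\title{Lower Bounds for Locally Optimal Nash~Welfare in Friends~and~Enemies~Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Locally Optimal Nash Welfare in Friends and Enemies Games}
\institute{}
\maketitle

\begin{abstract}
Pagano and Schlenga recently introduced Nash welfare to additively separable hedonic games. They asked whether single-agent moves reach a local optimum of Nash welfare in polynomial time in aversion to enemies games, where a friend is worth $1$ and an enemy $-n$. A potential argument shows that they do. We prove that this fails as soon as the aversion is polynomially weaker. For every $\varepsilon\in(0,1]$, every large odd $n$, and every rational enemy value in $[-n^{1-\varepsilon},0]$, some symmetric $n$-agent game has a partition from which every sequence of welfare-improving moves needs $2^{n^{\Omega(\varepsilon)}}$ steps to reach a local optimum. This covers appreciation of friends games, where local search for utilitarian welfare takes $\mathcal O(n^3)$ steps. For symmetric appreciation of friends games, we also show that maximizing Nash welfare is \NP-hard, which was left open. Moreover, under reductions that use either polynomial advice or quasi-polynomial time, it is \PLS-hard in these games to find a local optimum at least as good as a given partition, \PSPACE-hard to find one reachable from it, and \PNP-hard to decide whether an optimal partition separates two given agents. All lower bounds come from one construction, which encodes exponentially large weights in the Nash welfare of polynomially many agents with only two valuations.
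\end{abstract}

\section{Introduction}

In an additively separable hedonic game (ASHG), agents are partitioned into coalitions, and each agent adds up her valuations for the other members of her coalition \cite{BJ02}. Two of the simplest subclasses only distinguish friends from enemies \cite{DBHS06}. With $n$ agents, aversion to enemies games (AEGs) use the valuations $1$ and $-n$, and appreciation of friends games (AFGs) use $n$ and $-1$.

Pagano and Schlenga \cite{PS26} proposed to evaluate partitions by their Nash welfare, the geometric mean of the utilities. They showed that it is \NP-hard to maximize in symmetric AEGs. They also showed that, in AEGs, a natural deviation dynamics leads to a \emph{local} optimum, that is, a partition whose Nash welfare cannot be raised by moving one agent. They left open whether this takes polynomial time. We ask for which games with friends and enemies local optimality can be attained efficiently. There are three reasons to do so.
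\begin{enumerate}
\item Local optimality is a modest demand. Whatever algorithm produced a partition, one would like to polish it until no single reassignment helps.
\item For utilitarian welfare, this is easy whenever valuations are small integers, because the objective takes only polynomially many values. The same is true for reaching Nash stability in symmetric games \cite{BJ02}. A product of small integers can take exponentially many values, and it is not clear whether a game can make use of them.
\item Passing to friends and enemies is a standard way of removing large numbers from ASHGs. It is useful to know whether this simplification has the intended effect for Nash welfare.
\end{enumerate}

\subsection{Related Work}

Hedonic games go back to Dr\`eze and Greenberg \cite{DG80}, and AEGs and AFGs to Dimitrov et al.\ \cite{DBHS06}. Besides the results above, Pagano and Schlenga \cite{PS26} gave approximation algorithms for Nash welfare in AEGs and symmetric AFGs, and an exact polynomial-time algorithm for AEGs with at most two coalitions. For AFGs, they proved hardness only under a bound on the coalition size. Without such a bound, \NP-hardness in AFGs is known for utilitarian welfare \cite{FFV25} and for egalitarian welfare \cite{EFV25}. Bermond et al.\ \cite{BCDM19} determined the convergence time of selfish single-agent moves between cliques.

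The class \PLS{} was defined by Johnson et al.\ \cite{JPY88}. Sch\"affer and Yannakakis \cite{SY91} proved that finding a locally maximal cut is \PLS-complete, and Gairing and Savani \cite{GS19} proved \PLS-completeness for several stability notions in symmetric ASHGs. These results need exponentially large weights in the input. We use the lower bounds for cuts in \cite{SY91,MT10,MS24}. As an intermediate problem, we use bisections of an odd number of vertices, whose local search problem was shown to be hard by Manthey et al.\ \cite{MMRS23}.

Closest in spirit is work on proportional approval voting. Kraiczy and Elkind \cite{KE24} used iterated finite differences to obtain $\Omega(k^{\log k})$ improving swaps for committees of size $k$ with polynomially many unweighted voters. A recent preprint \cite{Droop26} strengthens this to an exponential bound and to \PLS-completeness. The idea that unweighted agents with concave scores can produce tiny improvements comes from this line of work. Our setting poses two further problems. The objective is a sum of logarithms rather than of reciprocals, and a move changes the utility of every member of both coalitions involved, unless enemies are worth $0$.

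We produce cancellation among logarithms from solutions to the Prouhet--Tarry--Escott problem \cite{BI94}. Gandikota et al.\ \cite{GGG16} used such solutions in hardness proofs for decoding. The solutions we need come from classical arguments and from the work of Belov and Konyagin \cite{BK96} and Odlyzko \cite{Odl82}.

\subsection{Our Contribution}

In Section~\ref{sec:encoding}, we show that Nash welfare in symmetric games with two valuations can reproduce any weighted bisection problem. The number of agents is polynomial in the \emph{binary} length of the weights. In Section~\ref{sec:aeg}, we first answer the question of Pagano and Schlenga by a short potential argument. We then show that the answer cannot be extended from the enemy value $-n$ to any rational value in $[-n^{1-\varepsilon},0]$. For these values, reaching a local optimum can take $2^{n^{\Omega(\varepsilon)}}$ improving moves, however the moves are chosen. To our knowledge, no superpolynomial lower bound was known for Nash welfare in hedonic games with small valuations.

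In Section~\ref{sec:afg}, we turn to symmetric AFGs, where the construction controls all partitions. We prove that maximizing Nash welfare is \NP-hard, also with at most two coalitions. We further obtain hardness for \PLS, \PSPACE, and \PNP{} under non-uniform polynomial-time reductions and under deterministic quasi-polynomial-time reductions. The proofs are given in the appendix.

\section{Preliminaries}\label{sec:prelims}

Let $N$ be a set of $n$ agents and write $[m]=\{1,\dots,m\}$. For a partition $\pi$ of $N$, let $\pi(i)$ be the coalition of agent $i$. Her utility is $u_i(\pi)=\sum_{j\in\pi(i)\setminus\{i\}}v_i(j)$. A partition is \emph{individually rational} (IR) if all utilities are non-negative, and \emph{positive} if all are positive. As in \cite{PS26}, Nash welfare is defined for IR partitions only, by $\NW(\pi)=\bigl(\prod_{i\in N}u_i(\pi)\bigr)^{1/n}$.

\begin{definition}
For a rational $h\ge0$, an \emph{$h$-game} is a symmetric ASHG in which any two agents are either \emph{friends}, with valuation $1$, or \emph{enemies}, with valuation $-h$.
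\end{definition}

Symmetric AEGs are the case $h=n$. Dividing all valuations by $n$ does not affect comparisons of Nash welfare, so we identify symmetric AFGs with the case $h=1/n$.

A \emph{move} takes one agent to another coalition or makes her a singleton. It is an \emph{individual deviation} if she gains and no member of the coalition she joins loses. A move between IR partitions is \emph{improving} if it strictly increases Nash welfare. An IR partition without an improving move is a \emph{local optimum}.

For integer weights $w$ on the pairs of a ground set, let $w(S)$ be the total weight of the pairs with exactly one element in $S$. A \emph{flip} adds one element to $S$ or removes one, and it is improving if it increases $w(S)$. The cut $S$ is \emph{locally maximal} if it has no improving flip. We use the following known results.
\begin{description}
\item[(C1)] For every $j$, there is a graph with $8j+4$ vertices, integer weights of absolute value at most $2\cdot 8^{j+1}$, and a cut from which every sequence of improving flips to a locally maximal cut has length $\Omega(3^j)$ \cite[Theorem~2.1]{MS24}.
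\item[(C2)] Finding a locally maximal cut is \PLS-complete \cite{SY91}.
\item[(C3)] Given a weighted graph and a cut, it is \PSPACE-hard to find a locally maximal cut that is reachable from it by improving flips \cite{SY91,MT10}.
\end{description}

For odd $m$, a set $S\subseteq[m]$ is \emph{balanced} if $|S|=(m\pm1)/2$. It is a \emph{locally maximal bisection} if, in addition, no improving flip leads to a balanced set.

\section{Encoding Weights with Friends and Enemies}\label{sec:encoding}

The logarithm of Nash welfare is, up to scaling, a sum of logarithms of utilities. To encode large weights, we need short signed sums of such logarithms that cancel almost completely. The cancellation comes from the following objects.

\begin{definition}
Let $k\ge2$. A \emph{$(k,L)$-pair} consists of two distinct multisets $P,P'$ of integers in $[0,L]$ such that $|P|=|P'|\le L$ and $\sum_{s\in P}s^i=\sum_{s\in P'}s^i$ for all $1\le i<k$.
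\end{definition}

A multiset of size $\ell$ is determined by its first $\ell$ power sums, so $k\le L$. Parts (a) and (b) of the next lemma are classical \cite{BI94}. Part (c) is an algorithmic form of a bound of Belov and Konyagin \cite{BK96}.

\begin{restatable}{lemma}{ptelemma}\label{lem:pte}
Let $k\ge2$.
\begin{enumerate}
\item[(a)] There is a $(k,L)$-pair with $L=\mathcal O(k^2\log k)$.
\item[(b)] A $(k,2^k)$-pair can be computed in time $2^{\mathcal O(k)}$.
\item[(c)] A $(k,L)$-pair with $L=2^{\mathcal O(\log^4k)}$ can be computed in time $2^{\mathcal O(\log^4k)}$.
\end{enumerate}
\end{restatable}

A pair yields a tiny sum of logarithms, but we do not know its size, and we need sums with prescribed ratios. We show that the translates of any single pair provide about $k$ consecutive binary scales. They can therefore be used to write arbitrary numbers to $k-2$ bits of precision.

\begin{restatable}{lemma}{loglemma}\label{lem:log}
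Let a $(k,L)$-pair, rationals $\sigma_1,\sigma_2\in[-2,2]$, and an integer $X\ge256L^2$ be given. Put $X'=17(8L)^4X$ and
\[
\varphi(t)=\sum_{i=1}^2\ln\frac{(t+\sigma_i+1)^2}{(t+\sigma_i)(t+\sigma_i+2)}.
\]
There is $\Lambda>0$ such that, for every rational $\xi\in[-1,1]$, there are integers $c(t)$, $X\le t<X'$, with
\[
\sum_tc(t)=0,\qquad\sum_t|c(t)|\le12L^2,\qquad\Bigl|\sum_tc(t)\varphi(t)-\Lambda\xi\Bigr|\le2^{2-k}\Lambda.
\]
They can be computed in time polynomial in $X$ and the length of the input.
\end{restatable}

We can now state the construction behind all our lower bounds.

\begin{restatable}{theorem}{simulation}\label{thm:sim}
There is an absolute constant $a$ with the following property. Let $m\ge3$ be odd, and let $w$ be integer weights on the pairs of $[m]$ of absolute value at most $W\in\mathbb Z_{>0}$. Let a $(k,L)$-pair with $k=\lceil\log_2(m^2W)\rceil+2$ be given. Let $h\ge0$ be rational and let $n\ge(1+h)(mL)^a$ be odd.

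In time polynomial in $n$ and the length of $h$, one can compute an $n$-agent $h$-game on $N=[m]\mathbin{\dot\cup}N_1\mathbin{\dot\cup}N_2$ in which the partitions
\[
\pi_S=\{N_1\cup S,\ N_2\cup([m]\setminus S)\},\qquad S\subseteq[m],
\]
are positive and satisfy the following for all balanced $S$ and $S'$.
\begin{enumerate}
\item[(i)] If $w(S)>w(S')$, then $\NW(\pi_S)>\NW(\pi_{S'})$.
\item[(ii)] Every improving move from $\pi_S$ leads to some $\pi_T$, where $T$ is balanced and arises from $S$ by a flip.
\item[(iii)] If $h=1/n$, then every IR partition that is not of the form $\pi_T$ with $T$ balanced has smaller Nash welfare than $\pi_S$.
\end{enumerate}
\end{restatable}

The sets $N_1$ and $N_2$ are mirror images. Each contains \emph{observers}, who are friends with one or two elements of $[m]$ and with a prescribed number of further agents. Lemma~\ref{lem:log} tells us how many observers of each kind to use. The resulting weights are exponentially small, so even the effect of one additional enemy in a coalition would drown them. This is why $m$ is odd. A flip between balanced sets only exchanges the two coalition sizes, and by symmetry all unwanted effects cancel exactly.

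It remains to pass from cuts to bisections. Manthey et al.\ \cite{MMRS23} give such a reduction. Since Theorem~\ref{thm:sim} may break ties arbitrarily, we use a short direct reduction that also controls flips of gain zero.

\begin{restatable}{lemma}{bisectionlemma}\label{lem:bis}
Given a graph on $V\neq\emptyset$ with integer weights $\omega$, one can efficiently compute integer weights $w$ of absolute value $\mathcal O(1+\sum_e|\omega_e|)$ on a ground set of size $2|V|+1$ containing $V$, such that the following holds for a certain family of balanced sets, called \emph{full}. Every cut of the graph equals $S_0\cap V$ for an efficiently computable full set $S_0$. Moreover, for every full $S_0$:
\begin{enumerate}
\item[(a)] Every locally maximal bisection $S$ with $w(S)\ge w(S_0)$ is full, and $S\cap V$ is a locally maximal cut. If $S$ maximizes $w$ among balanced sets, then $S\cap V$ is a maximum cut.
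\item[(b)] Consider a sequence of flips through balanced sets that starts at $S_0$ and never decreases $w$. From one full set in the sequence to the next, the intersection with $V$ stays the same or changes by an improving flip.
\end{enumerate}
\end{restatable}

\section{Aversion to Enemies}\label{sec:aeg}

We begin with the question of Pagano and Schlenga. Their dynamics consists of individual deviations that do not leave another agent alone. It is fast because the number of pairs of agents sharing a coalition is a potential function, as in \cite{BJ02}.

\begin{restatable}{proposition}{aegupper}\label{prop:aeg}
In an AEG, every sequence of individual deviations from an IR partition has length at most $\binom n2$. In an AEG, and in an $h$-game with $h\ge n-2$, the same bound holds for every sequence of improving moves from a positive partition.
\end{restatable}

The proof shows that all these moves are selfish moves between cliques, for which the sharper bound $\mathcal O(n^{3/2})$ is known \cite{BCDM19}. One might expect polynomial convergence for all games with friends and enemies, at least for a good choice of moves. Our main result shows that the exponent of $n$ in the condition $h\ge n-2$ cannot be lowered at all.

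\begin{restatable}{theorem}{allexp}\label{thm:exp}
There is an absolute constant $c>0$ such that the following holds for every $\varepsilon\in(0,1]$, every odd $n\ge n_0(\varepsilon)$, and every rational $h\in[0,n^{1-\varepsilon}]$. Some $n$-agent $h$-game has a positive partition into two coalitions from which every sequence of improving moves to a local optimum has length at least $2^{n^{c\varepsilon}}$.
\end{restatable}

The theorem is unconditional. It applies to symmetric AFGs and to symmetric games with valuations in $\{-1,1\}$ or in $\{0,1\}$. In these three classes, utilitarian welfare is an integer of absolute value at most $n^3$, so it admits only $\mathcal O(n^3)$ consecutive improvements.

\section{Appreciation of Friends Games}\label{sec:afg}

For AFGs, part (iii) of Theorem~\ref{thm:sim} lets us reason about arbitrary algorithms. With small weights, the explicit pairs of Lemma~\ref{lem:pte}(b) suffice, and we obtain an ordinary polynomial-time reduction.

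\begin{restatable}{theorem}{afgnp}\label{thm:np}
Maximizing Nash welfare in symmetric AFGs is \NP-hard. This remains true under any upper bound of at least $2$ on the number of coalitions.
\end{restatable}

This settles the case left open in \cite{PS26}. It also shows that their algorithm for AEGs with two coalitions has no counterpart for AFGs unless $\mathsf P=\NP$.

Finding \emph{some} local optimum of an AFG is trivial. If every agent has a friend, the grand coalition is positive, and every move from it creates a singleton. The meaningful task is to make a given partition locally optimal without losing welfare. This task lies in \PLS, since the product of the utilities is an integer with polynomially many bits.

\begin{restatable}{theorem}{afgpls}\label{thm:pls}
The following hold for symmetric AFGs, both under polynomial-time reductions with polynomial advice and under deterministic quasi-polynomial-time reductions without advice.
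\begin{enumerate}
\item[(a)] Given a positive partition $\pi$, it is \PLS-hard to find a local optimum $\pi'$ with $\NW(\pi')\ge\NW(\pi)$.
\item[(b)] Given a positive partition $\pi$, it is \PSPACE-hard to find a local optimum that is reachable from $\pi$ by improving moves.
\item[(c)] It is \PNP-hard to decide whether two given agents are in different coalitions in some partition of maximum Nash welfare.
\end{enumerate}
\end{restatable}

For instance, a polynomial-time algorithm for (a) would give every problem in \PLS{} both polynomial-size circuits and a quasi-polynomial-time algorithm. For utilitarian welfare, the analogues of (a) and (b) are solvable in polynomial time, and the analogue of (c) needs only $\mathcal O(\log n)$ queries to an \NP{} oracle.

\section{Conclusion}

Local search for Nash welfare is fast in AEGs because all coalitions must be cliques. With enemy values in $[-n^{1-\varepsilon},0]$, it can simulate local search for cuts with exponentially large weights. In symmetric AFGs, the simulation extends to global optima. In this sense, restricting an ASHG to friends and enemies does not remove large numbers from the Nash welfare objective.

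Our lower bounds concern exact optimality. In an AFG, positive Nash welfare lies between $1$ and $n^2$, so for $\eta\in(0,1]$ there can be only $\mathcal O(\eta^{-1}\log n)$ consecutive improvements by a factor of $1+\eta$. Our results justify using such a stopping rule.

Three questions remain. The constant $c$ in Theorem~\ref{thm:exp} is small, and we do not know whether $2^{\Omega(n)}$ moves can be necessary. We have not settled the range $n^{1-o(1)}\le h<n-2$. Finally, we do not prove Theorem~\ref{thm:pls} for uniform polynomial-time reductions. This would follow from an algorithm that constructs $(k,L)$-pairs with $L$ and running time polynomial in $k$.

\clearpage
\appendix
\section*{Appendix}

\subsection*{Proofs for Section~\ref{sec:encoding}}

\ptelemma*
\begin{proof}
(a) Map each subset of $[L]$ to its power sums of orders $0,\dots,k-1$. Each is an integer in $[0,L^k]$, so there are at most $(L+1)^{k^2}$ images. This is less than $2^L$ for some $L=\mathcal O(k^2\log k)$, and two subsets with the same image form a pair.

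For (b) and (c), let $F\ne0$ be an integer polynomial divisible by $(1-z)^k$ whose degree and sum of absolute coefficients are at most $L$. Let $P$ and $P'$ contain the exponents with positive and negative coefficients, respectively, with the corresponding multiplicities. Since $F(e^y)$ vanishes to order at least $k$ at $y=0$, they form a $(k,L)$-pair.

(b) Take $F(z)=\prod_{i=0}^{k-1}(1-z^{2^i})$.

(c) Let $\ell=\lceil\log_2k\rceil+1$. Draw $i$ uniformly from $\{0,\dots,\ell\}$ and then $\nu$ uniformly from $\{0,\dots,2^i-1\}$. For $\theta\in[\pi/2^{\ell+1},\pi/2]$,
\[
\mathbb E\sin((2\nu+1)\theta)=\frac1{\ell+1}\sum_{i=0}^{\ell}\frac{\sin^2(2^i\theta)}{2^i\sin\theta}\ge\frac1{\pi(\ell+1)}=:\eta,
\]
because all terms are non-negative and some $i$ has $2^i\theta\in[\pi/4,\pi/2]$. Take $M=C\ell^3$ independent copies $\nu_1,\dots,\nu_M$, where $C$ is a large integer constant. Put $\nu_0=k$ and $T(\theta)=\sum_{j=0}^M\sin((2\nu_j+1)\theta)$.

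By Hoeffding's inequality, at a fixed $\theta$ in the above interval, $T(\theta)\ge M\eta/2-1\ge1$ except with probability $e^{-M\eta^2/8}$. The function $T$ is $(M+1)2^{\ell+1}$-Lipschitz. A union bound over a grid of $\mathcal O(M2^\ell)$ points thus gives a choice of the $\nu_j$ with $T\ge0$ on the whole interval. On $[0,\pi/2^{\ell+1}]$, every term of $T$ is non-negative. From $\sin((2\nu+1)\theta)/\sin\theta=1+2\sum_{s=1}^{\nu}\cos(2s\theta)$, we conclude that
\[
\sum_{j=0}^M\sum_{s=1}^{\nu_j}\cos(s\theta)\ge-\frac{M+1}2\qquad\text{for all real }\theta.
\]

Let $F(z)=\prod_{j=0}^M\prod_{s=1}^{\nu_j}(1-z^s)$. It has $K$ factors, where $k\le K\le(M+1)2^\ell$. Put $\rho=e^{-1/K}$. For $|\zeta|=1$, we have $\rho|1-\zeta|^2\le|1-\rho\zeta|^2$. Expanding $\ln|1-\rho\zeta|$ as a series gives
\begin{align*}
\ln|F(e^{\mathrm i\theta})|&\le\frac12-\sum_{p\ge1}\frac{\rho^p}p\sum_{j=0}^M\sum_{s=1}^{\nu_j}\cos(sp\theta)\\
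&\le\frac12+\frac{M+1}2\ln\frac1{1-\rho}=\mathcal O(\ell^4).
\end{align*}
So $F$ has degree at most $K2^\ell$ and coefficients of absolute value $2^{\mathcal O(\ell^4)}$. To find such a polynomial, expand $F$ for all $2^{\ell M}$ tuples $(\nu_1,\dots,\nu_M)$ and keep one with the least sum of absolute coefficients. \qed
\end{proof}

\loglemma*
\begin{proof}
Let $D=8L$, so that $X\ge4D^2$. For integers $x\ge X$, define
\[
g(x)=\sum_{s\in P}\varphi(x+s)-\sum_{s\in P'}\varphi(x+s).
\]

\paragraph{Passing to a polynomial.}
Collecting the terms by sign gives $g(x)=\sum_{\alpha\in\mathcal A}\ln(x+\alpha)-\sum_{\alpha\in\mathcal B}\ln(x+\alpha)$. Here $\mathcal A$ and $\mathcal B$ are multisets of rationals in $[-D,D]$, both of size $8|P|\le D$, and
\[
\sum_{\alpha\in\mathcal A}e^{\alpha y}-\sum_{\alpha\in\mathcal B}e^{\alpha y}
=-(e^y-1)^2(e^{\sigma_1y}+e^{\sigma_2y})\Bigl(\sum_{s\in P}e^{sy}-\sum_{s\in P'}e^{sy}\Bigr).
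\]
The right side is not identically zero, and it vanishes to order at least $k$ at $y=0$. Hence $\mathcal A\ne\mathcal B$, and their power sums of order less than $k$ agree. Let $A(z)=\prod_{\alpha\in\mathcal A}(1+\alpha z)$ and $B(z)=\prod_{\alpha\in\mathcal B}(1+\alpha z)$. Then $G=A-B$ is a nonzero polynomial of degree at most $D$, and by Newton's identities it is divisible by $z^k$.

On $[0,1/X]$, every factor of $A$ and $B$ is within $1/(4D)$ of $1$, so both polynomials take values in $[3/4,4/3]$. As $g(x)=\ln A(1/x)-\ln B(1/x)$, the mean value theorem gives
\begin{equation}\label{eq:gG}
\tfrac34|G(1/x)|\le|g(x)|\le\tfrac43|G(1/x)|.
\end{equation}

\paragraph{No scale is skipped.}
For integers $x\ge X$, let $M(x)=\max_{0\le z\le1/x}|G(z)|>0$. Markov's inequality \cite{BE95} states that, on an interval of length $\lambda$, the maximum modulus of the derivative of a polynomial of degree at most $D$ is at most $2D^2/\lambda$ times that of the polynomial. Thus $|G^{(i)}|\le(2D^2x)^iM(x)$ on $[0,1/x]$. Taylor expansion at $0$ yields
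\begin{equation}\label{eq:decay}
M(4D^2x)\le M(x)\sum_{i\ge k}\frac{2^{-i}}{i!}\le2^{-k}M(x).
\end{equation}
Let $z\in(0,1/x]$ attain $M(x)$, and put $y=\lfloor1/z\rfloor+1\ge x+1$. Then $0<z-1/y\le1/x^2$, so
\begin{equation}\label{eq:grid}
|G(1/y)|\ge(1-2D^2/x)M(x)\ge M(x)/2.
\end{equation}
In particular, $M(x+1)\ge M(x)/2$. Also $y<4D^2x$, by \eqref{eq:decay} and $k\ge2$.

Let $\Lambda$ be the maximum of $|G(1/y)|$ over the integers $y\in[X,4D^2X]$. By \eqref{eq:grid}, $M(X)/2\le\Lambda\le M(X)$. Consider any $\tau\in[2^{1-k}\Lambda,\Lambda]$. By \eqref{eq:decay}, we have $M(4D^2X)\le\tau\le M(X)$. The least $x\ge X$ with $M(x)\le\tau$ therefore satisfies $x\le4D^2X$ and $M(x)\ge\tau/2$. By \eqref{eq:gG} and \eqref{eq:grid}, there is an integer $y\in[X,16D^4X]$ with
\begin{equation}\label{eq:scale}
\tfrac3{16}\tau\le|g(y)|\le\tfrac43\tau.
\end{equation}

\paragraph{Greedy expansion.}
The number $\Lambda$ is a rational that can be computed exactly in polynomial time. For all integers $y\in[X,16D^4X]$, compute a rational $\tilde g(y)$ within $2^{-k}\Lambda/(8k)$ of $g(y)$. Start with the remainder $\Lambda\xi$. As long as its absolute value $\tau$ is at least $2^{1-k}\Lambda$, choose $y$ with $\tau/8\le|\tilde g(y)|\le3\tau/2$, which exists by \eqref{eq:scale}. Adding or subtracting $\tilde g(y)$ reduces the absolute value to at most $7\tau/8$. Since $(7/8)^6<1/2$, this ends after at most $6k$ steps.

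We obtain a signed sum of at most $6k$ values $g(y)$ that is within $2^{1-k}\Lambda+2^{-k}\Lambda$ of $\Lambda\xi$. Let $c(t)$ be the coefficient of $\varphi(t)$ in this sum. Then $\sum_tc(t)=0$ because $|P|=|P'|$, and $\sum_t|c(t)|\le6k\cdot2L\le12L^2$. All arguments $t$ lie between $X$ and $16D^4X+L<X'$. \qed
\end{proof}

\simulation*
\begin{proof}
Let $\gamma=h/(1+h)\in[0,1)$. If agent $i$ has $f_i(\pi)$ friends in $\pi(i)$, then
\[
U_i(\pi):=\frac{u_i(\pi)}{1+h}=f_i(\pi)-\gamma\,(|\pi(i)|-1).
\]
In this proof, utility refers to $U_i$. On positive partitions, Nash welfare is an increasing function of $\Phi(\pi)=\sum_i\ln U_i(\pi)$. Gains and losses refer to the terms of this sum. We repeatedly use $\ln x'-\ln x\le(x'-x)/x$.

\paragraph{Parameters.}
Put
\[
R=80m^4L^2,\qquad Y=100R,\qquad X=Y^4,\qquad X'=17(8L)^4X.
\]
Let $b=\lceil\gamma(n/2-1)\rceil$ and $\sigma_0=b-\gamma(n/2-1)\in[0,1)$. Apply Lemma~\ref{lem:log} with $\sigma_1=\sigma_0-\gamma/2$ and $\sigma_2=\sigma_0+\gamma/2$. For each pair $e\subseteq[m]$, let $c_e$ be the coefficients for $\xi=w_e/W$, extended by zero. With $\delta=\Lambda/W$, the choice of $k$ gives
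\begin{equation}\label{eq:weights}
\Bigl|\sum_tc_e(t)\varphi(t)-\delta w_e\Bigr|\le\frac{\delta}{m^2}.
\end{equation}
Let $\mathcal Q$ be the family of subsets of $[m]$ of size $1$ or $2$. For pairs $e$, elements $p$, and integers $t\in[X,X']$, define
\[
\mu(e,t)=2c_e(t),\qquad\mu(\{p\},t)=-\sum_{e\ni p}\bigl(c_e(t)+c_e(t-1)\bigr),
\]
and let $\beta(t)=\max_{Q\in\mathcal Q}|\mu(Q,t)|$. Then $\sum_t\mu(Q,t)=0$ for every $Q\in\mathcal Q$, and $\sum_t\beta(t)\le6\binom m2\cdot12L^2\le36m^2L^2$.

\paragraph{The game.}
The elements of $[m]$ are called \emph{movers}. The two \emph{sides} $N_1$ and $N_2$ are identical copies of the following structure.
\begin{itemize}
\item There are $q$ \emph{hubs}. They are friends with each other and with all movers.
\item There are $r$ \emph{followers}. They are friends with all hubs of their side.
\item For every $Q\in\mathcal Q$ and every integer $t\in[X,X']$, there are $\beta(t)+\mu(Q,t)\ge0$ \emph{observers} of type $(Q,t)$.
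\item There are two \emph{balancers}, of types $(\emptyset,Y)$ and $([m],Y)$.
\end{itemize}
An agent of type $(Q,t)$ is friends with the movers in $Q$ and with the first $b+t$ hubs of her side. All other pairs of agents are enemies.

We call movers, observers, and balancers \emph{special}. Their number $R_0$ is odd, and $7\le R_0\le72m^4L^2+4+m\le R$. We choose $q+r=(n-R_0)/2$, so that there are exactly $n$ agents. If $h\ne1/n$, we take $r=0$. If $h=1/n$, we take $q=2(X'+R)+1$ and write $K=2q+R$.

Let $Z=q-\gamma(q+r)$. The numbers $R$ and $X'$ are polynomial in $mL$. Hence, for a sufficiently large absolute constant $a$,
\begin{equation}\label{eq:large}
Z\ge2(X'+R),\qquad\text{and}\qquad n\ge(16qK)^2\ \text{ if }h=1/n.
\end{equation}
Indeed, for $h\ne1/n$ we have $Z=q/(1+h)\ge n/(4(1+h))$. For $h=1/n$ we have $\gamma=1/(n+1)$ and thus $Z>q-1/2$.

From $q+r\le n/2-1\le q+r+R/2-1$, we get
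\begin{equation}\label{eq:hubs}
Z-R\le q-b\le Z.
\end{equation}
In particular $b+X'\le q$, so there are enough hubs. The game can be computed within the stated time.

\paragraph{Utilities in $\pi_S$.}
Let $S\subseteq[m]$ be arbitrary and put $d=|S|-m/2$. The two coalitions have sizes $n/2+d$ and $n/2-d$. An agent of type $(Q,t)$ in $N_1$ and her copy in $N_2$ have utilities
\begin{equation}\label{eq:obs}
t+\sigma_0-\gamma d+|Q\cap S|\qquad\text{and}\qquad t+\sigma_0+\gamma d+|Q\setminus S|.
\end{equation}
Hubs, followers, and movers have at least $q-1$ friends in a coalition of size at most $q+r+R$. Their utilities are therefore at least $Z-R\ge Z/2\ge X$. Observers have utility at least $X-m\ge X/2$, and balancers at least $Y-m$. Thus every agent has utility at least $99R$, and $\pi_S$ is positive.

Every mover has exactly $q+1+m\sum_t\beta(t)$ friends on each side, because $\sum_t\mu(Q,t)=0$. Her utility thus depends only on the size of her coalition.

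\paragraph{Step 1: Balanced sets.}
Split $\Phi(\pi_S)$ into two parts. The first consists of the hubs, followers, movers, and balancers, together with the logarithms of \eqref{eq:obs} taken $\beta(t)$ times for each $Q\in\mathcal Q$ and each $t$. It is invariant under permutations of $[m]$ and under complementing $S$. So it has the same value for all balanced $S$.

The second part consists of the logarithms of \eqref{eq:obs} with the signed multiplicities $\mu(Q,t)$. Fix a side, a pair $e=\{p,p'\}$, and an integer $t$. Let $x,x'\in\{0,1\}$ indicate whether $p$ and $p'$ are with this side. Put $F(y)=\ln(t+\sigma+y)$, where $\sigma=\sigma_0-\gamma d$ for $N_1$ and $\sigma=\sigma_0+\gamma d$ for $N_2$. The coefficient of $c_e(t)$ on this side is
\begin{align*}
&2F(x+x')-F(x)-F(x+1)-F(x')-F(x'+1)\\
&\qquad=-2F(1)+\mathbf 1[x\ne x']\cdot\bigl(2F(1)-F(0)-F(2)\bigr).
\end{align*}
For balanced $S$, the two values of $\sigma$ are $\sigma_1$ and $\sigma_2$ in some order. Summing over both sides, we obtain a constant $C$ such that, for all balanced $S$,
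\[
\Phi(\pi_S)=C+\sum_{e:\,|e\cap S|=1}\ \sum_tc_e(t)\varphi(t).
\]
By \eqref{eq:weights}, $\Phi(\pi_S)-\Phi(\pi_{S'})\ge\delta\,(w(S)-w(S'))-\delta/2$ for balanced $S$ and $S'$. Since the weights are integers, this proves (i).

\paragraph{Step 2: Unbalanced sets.}
Let $\Phi_0$ be the minimum of $\Phi(\pi_S)$ over balanced $S$. We claim that
\begin{equation}\label{eq:unbal}
\Phi(\pi_S)\le\Phi_0+1\ \text{ for all }S,\qquad\Phi(\pi_S)<\Phi_0\ \text{ for unbalanced }S.
\end{equation}
As $S$ ranges over all subsets of $[m]$, the utility of a mover or observer varies by at most $2m$ and stays at least $X/2$. Their total contribution to $\Phi$ thus varies by at most $4mR/X<1/(4Y^2)$.

The utility of a hub or follower is a positive affine function of $d\in[-m/2,m/2]$, and that of her copy is the same function at $-d$. Their total contribution is concave and even in $d$. Among the possible values of $d$, it is largest at $\pm1/2$.

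By \eqref{eq:obs}, the four balancers contribute
\[
\ln\bigl((Y+\sigma_0)^2-\gamma^2d^2\bigr)+\ln\bigl((Y+\sigma_0+m/2)^2-(1-\gamma)^2d^2\bigr).
\]
Balanced sets have $d^2=1/4$, and unbalanced sets have $d^2\ge9/4$. In the latter case, this expression is smaller by at least $2(\gamma^2+(1-\gamma)^2)/(2Y)^2\ge1/(4Y^2)$. This proves \eqref{eq:unbal}.

\paragraph{Step 3: Other moves when $h\ne1/n$.}
Here there are no followers. Consider a move from $\pi_S$ with $S$ balanced. A move that creates a singleton is not improving. If a mover changes sides, the result is some $\pi_T$, and by \eqref{eq:unbal} the move can be improving only if $T$ is balanced.

It remains to consider an agent $i\in N_1\cup N_2$ who joins the other coalition. We may assume that the result is positive. Her only friends there are movers, so her utility drops from at least $99R$ to at most $m$. She loses at least $\ln99>4$. Every other utility changes by at most $1$. The other special agents thus gain at most $R/(99R)$ in total. A hub can gain only if she is an enemy of $i$ on the side of $i$. By \eqref{eq:hubs}, there are at most $Z$ such hubs, and each gains at most $2/Z$. The total gain is less than $3$, so the move is not improving. This proves (ii) for $h\ne1/n$.

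\paragraph{Step 4: All partitions when $h=1/n$.}
Let $\pi$ be a positive partition that is not of the form $\pi_S$ for any $S\subseteq[m]$. We show that $\Phi(\pi)<\Phi_0$. With \eqref{eq:unbal}, this gives (iii). It also gives (ii), because $\pi_S$ and $\pi_T$ differ by a move only if $S$ and $T$ differ by a flip.

At most $K$ agents are not followers. By \eqref{eq:large}, we have $2r\ge n/2$ and $\gamma r\ge3/8$. If the hubs of a side are split among several coalitions, each follower of that side has utility at most $q-1$. If they are together, positivity forces all their followers to be with them, and these have utility at most $q-\gamma r\le q-3/8$. If the hubs of both sides are all together, every follower has utility at most $q-3/4$.

Suppose first that the hubs of some side are split, or that all hubs are together. Then the average utility of the followers is at most $q-5/8$. In $\pi_S$ with $S$ balanced, each follower has utility at least $q-1/2$. By concavity of the logarithm, the followers lose at least
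\[
2r\ln\frac{q-1/2}{q-5/8}\ge\frac{2r}{8q}\ge\frac n{16q}
\]
in $\pi$ compared with $\pi_S$. The other agents gain at most $K\ln n<K\sqrt n\le n/(16q)$ in total. Hence $\Phi(\pi)<\Phi_0$.

Otherwise, there are distinct coalitions $C_1$ and $C_2$ that contain the hubs and followers of $N_1$ and $N_2$, respectively. Call a mover \emph{misplaced} if she is in neither of them. Call an observer or balancer misplaced if she is not in the coalition of her side. Let $j\ge1$ be the number of misplaced agents, and compare $\pi$ with $\pi_S$ for $S=C_1\cap[m]$.

A misplaced agent is separated in $\pi$ from all hubs who are her friends, so her utility is at most $R$. She loses at least $\ln99>4$. For every other agent, the coalitions in $\pi$ and $\pi_S$ differ only in misplaced agents. Her utility thus changes by at most $j$, and by at most $\gamma j$ if she is a follower. The total gains are at most
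\begin{itemize}
\item $Rj/(99R)<j$ for the special agents,
\item $2qj/(r-1)\le j$ for the hubs, whose utilities in $\pi_S$ are at least $r-1$, and
\item $n\gamma j/(99R)<j$ for the followers.
\end{itemize}
Therefore $\Phi(\pi)<\Phi(\pi_S)-j\le\Phi_0$ by \eqref{eq:unbal}. \qed
\end{proof}

\bisectionlemma*
\begin{proof}
The ground set consists of $V$, a twin $v'$ for every $v\in V$, and one further element $z$. Describe a balanced set $S$ by signs $s_p\in\{-1,1\}$, with $s_p=1$ for $p\in S$. Let $y_v=(s_v-s_{v'})/2\in\{-1,0,1\}$, and define
\[
\cut(y)=\sum_{\{u,v\}}\omega_{uv}\frac{1-y_uy_v}2,\quad
J=\sum_{v\in V}\frac{1+s_vs_{v'}}2,\quad
I=\frac{1-s_z\sum_ps_p}2.
\]
Thus $J$ counts the twin pairs that lie on a common side. Further, $I=1$ if $z$ is on the smaller side, and $I=0$ otherwise. With $\Omega=\sum_e|\omega_e|$, put
\[
\Psi(S)=4\cut(y)-J-(4\Omega+1)(J-I).
\]
This is a constant plus a linear combination of products $s_ps_{p'}$ with coefficients in $\frac12\mathbb Z$. Since $s_ps_{p'}=1-2\cdot\mathbf 1[s_p\ne s_{p'}]$, it equals a constant plus $w(S)$ for integer weights $w$ of absolute value $\mathcal O(1+\Omega)$.

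Let $J^+$ and $J^-$ count the twin pairs inside the larger and the smaller side. Balancedness gives $J^+-J^-=I$, so $J-I=2J^-$. Call $S$ \emph{regular} if $J^-=0$. Regular sets have $\Psi\ge-4\Omega-1$, and all other balanced sets have $\Psi\le-4\Omega-2$. There are two kinds of regular sets.
\begin{itemize}
\item If $J=I=0$, we call $S$ \emph{full}. Then $y_v=s_v$ for all $v$, and $\Psi(S)=4\omega(S\cap V)$. Every cut extends to a full set by placing each twin opposite its vertex and $z$ anywhere.
\item If $J=I=1$, exactly one $y_v$ is zero, and $v,v'$ are on the larger side. We call $S$ \emph{halfway at $v$}.
\end{itemize}

A flip preserves balancedness exactly if it takes an element from the larger side to the smaller one. From a full set, flipping $z$ gives a full set with the same cut. For each $v$, flipping whichever of $v,v'$ is on the larger side gives a set that is halfway at $v$. From a set that is halfway at $v$, flipping $v$ or $v'$ gives the two full sets with $y_v=\pm1$, and any other flip between balanced sets gives a set that is not regular. Since $\cut$ is affine in $y_v$, the value of $\Psi$ at a halfway set is the average over these two full sets minus $1$.

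Let $S$ be full, and let $\Delta\in\mathbb Z$ be the gain from flipping $v$ in the cut $S\cap V$. Going halfway at $v$ changes $\Psi$ by $2\Delta-1$. This is positive if $\Delta\ge1$ and negative otherwise. If $\Delta\ge1$, then from the halfway set, restoring $y_v$ decreases $\Psi$, and completing the flip increases it. A sequence that starts at a full set and never decreases $\Psi$ stays regular, so (b) follows.

For (a), $w(S)\ge w(S_0)$ implies that $S$ is regular. A halfway set always has a better full neighbor, so $S$ is full. By the previous paragraph, $S\cap V$ has no improving flip. The last claim holds because $\Psi(S)=4\omega(S\cap V)$ on full sets. \qed
\end{proof}

\subsection*{Proofs for Section~\ref{sec:aeg}}

\aegupper*
\begin{proof}
In an AEG, an agent who shares a coalition with an enemy has negative utility. In an $h$-game with $h\ge n-2$, her utility is at most $0$. Individual deviations preserve IR, and improving moves preserve positivity. So in all sequences under consideration, every coalition $C$ consists of mutual friends, each with utility $|C|-1$.

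Suppose an agent moves from a coalition of size $p$ to one of size $q$, both measured before the move. For an individual deviation, clearly $q\ge p$. For an improving move between positive partitions, we have $p\ge3$ and $q\ge2$. With $\psi(x)=x\ln(x-1)$, the quantity $n\ln\NW$ changes by
\[
\bigl(\psi(q+1)-\psi(q)\bigr)-\bigl(\psi(p)-\psi(p-1)\bigr).
\]
Since $\psi''(x)=(x-2)/(x-1)^2\ge0$ for $x\ge2$, this can be positive only if $q\ge p$. In both cases, the number of pairs of agents sharing a coalition grows by $q-p+1\ge1$. It never exceeds $\binom n2$. \qed
\end{proof}

The remaining proofs share one construction. Given a weighted graph and an initial cut, apply Lemma~\ref{lem:bis} and then Theorem~\ref{thm:sim}. As the initial partition, take $\pi_{S_0}$ for a full set $S_0$ that extends the cut. We record three consequences.
\begin{description}
\item[(P1)] \emph{Every sequence of improving moves from $\pi_{S_0}$ to a local optimum ends in some $\pi_S$. The cut $S\cap V$ is locally maximal, and it is reachable from the initial cut by at most as many improving flips as there are moves.}

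By Theorem~\ref{thm:sim}(ii), the moves are flips through balanced sets. By Theorem~\ref{thm:sim}(i), they never decrease $w$, and they end in a locally maximal bisection. Now apply both parts of Lemma~\ref{lem:bis}.

\item[(P2)] \emph{If $h=1/n$, every local optimum with Nash welfare at least $\NW(\pi_{S_0})$ is some $\pi_S$ for which $S\cap V$ is a locally maximal cut.}

By Theorem~\ref{thm:sim}(iii), it is some $\pi_S$ with $S$ balanced. By Theorem~\ref{thm:sim}(i), $S$ is a locally maximal bisection with $w(S)\ge w(S_0)$. Apply Lemma~\ref{lem:bis}(a).

\item[(P3)] \emph{If $h=1/n$, every partition of maximum Nash welfare is some $\pi_S$ for which $S\cap V$ is a maximum cut.}

This follows in the same way, since $S$ now maximizes $w$ among balanced sets.
\end{description}

\allexp*
\begin{proof}
Take the graph and the cut from (C1) with $j=\lfloor(n^\varepsilon/2)^{1/(4a)}\rfloor$. Lemma~\ref{lem:bis} gives $m=\mathcal O(j)$ and $W=2^{\mathcal O(j)}$, so $k=\mathcal O(j)$. By Lemma~\ref{lem:pte}(a), there is a $(k,L)$-pair with $L=\mathcal O(j^2\log j)$. For $n\ge n_0(\varepsilon)$, we have $mL\le j^4$, and therefore
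\[
(1+h)(mL)^a\le2n^{1-\varepsilon}j^{4a}\le n.
\]
So Theorem~\ref{thm:sim} applies. By (P1) and (C1), every sequence of improving moves from $\pi_{S_0}$ to a local optimum has length $\Omega(3^j)$. For large $n$, this is at least $2^{n^{c\varepsilon}}$ with $c=1/(5a)$. \qed
\end{proof}

\subsection*{Proofs for Section~\ref{sec:afg}}

In this part, we apply Theorem~\ref{thm:sim} with the least odd $n\ge2(mL)^a$ and with $h=1/n$.

\afgnp*
\begin{proof}
We reduce from the maximum cut problem in unweighted graphs, which is \NP-hard \cite{GJ79}. Lemma~\ref{lem:bis} gives $W=\mathcal O(m^2)$, so $k=\mathcal O(\log m)$. By Lemma~\ref{lem:pte}(b), a $(k,L)$-pair with $L=m^{\mathcal O(1)}$ can be computed in polynomial time, and hence so can the game. By (P3), every optimal partition yields a maximum cut. Every optimal partition has exactly two coalitions, so an upper bound of at least $2$ on their number does not change the set of optimal partitions. \qed
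\end{proof}

\afgpls*
\begin{proof}
We reduce from cut problems with binary weights. For inputs of length $\ell$, the required $k$ is polynomially bounded in $\ell$. The pairs of Lemma~\ref{lem:pte}(a) for all $k$ up to this bound form an advice string of polynomial length that depends only on $\ell$. Given this advice, the game can be computed in polynomial time. Alternatively, Lemma~\ref{lem:pte}(c) lets us compute a game without advice in time $2^{\mathcal O(\log^4\ell)}$.

Part (a) now follows from (C2) and (P2), and part (b) from (C3) and (P1).

For (c), we use a result of Krentel \cite{Kre88}. It is \PNP-complete to decide whether a Boolean formula in $x_1,\dots,x_\nu$ is satisfiable with $x_\nu=1$ in its lexicographically largest satisfying assignment. Build a circuit of NAND gates in which a gate $o$ computes the formula and a gate $o'$ computes $o\wedge x_\nu$. Introduce a $0/1$ variable for every gate. For a gate $g$ with inputs $x,x'$, the standard quadratic penalty $xx'+(3-2x-2x')(1-g)$ is $0$ if $g$ has the correct value and at least $1$ otherwise (see \cite{BH02}). Consider the objective
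\[
2^\nu o+\sum_{i=1}^\nu2^{\nu-i}x_i-2^{\nu+1}\cdot(\text{sum of all penalties}).
\]
It has a unique maximizer, in which all gates are correct. If the formula is satisfiable, the inputs of this maximizer form the lexicographically largest satisfying assignment. Otherwise $o=0$. Hence $o'=1$ in the maximizer exactly for yes-instances.

Create a vertex for every variable, and one reference vertex. Given a cut, let a variable be $1$ if its vertex is separated from the reference vertex. Since $2xx'=x+x'-\mathbf 1[x\ne x']$, twice the objective is a constant plus the weight of the cut, for suitable integer weights of polynomial length. By (P3), the movers corresponding to $o'$ and to the reference vertex are separated in every optimal partition for a yes-instance, and in none for a no-instance. \qed
\end{proof}

\end{document}
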